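# Alternation costs a logarithm: the best linear rate of multi-step inertial PALM with constant parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the two-step inertial Bregman PALM algorithm of Guo, Zhao and Dong, and its extension to $d$ inertial steps, can converge. We take exact gradients, Euclidean kernels, constant parameters and no nonsmooth terms. The objective is smooth and strongly convex with large condition number $\kappa$, and the worst case is taken over all dimensions. For every $d$ and all real inertial parameters, some semialgebraic objective needs $\Omega(\sqrt\kappa\log\kappa)$ iterations per digit of accuracy. This order is attained with $d=O(\log^2\kappa)$. Thus no amount of inertia gives Nesterov's rate. For fixed $d$, the best exponent of $\kappa$ is $\frac12+\Theta(\frac1d)$. For nonnegative parameters and fixed $d\ge2$, the best order is $\kappa^{2/3}$, and the original two-step algorithm attains it. The one-step algorithm iPALM needs order $\kappa$.

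AMS Mathematics Subject Classification: 90C25, 90C60, 65K05.

## 1 Introduction

Many models in imaging and matrix factorization have the form
$$\min_{x\in\mathbb R^l,\ y\in\mathbb R^m}\ f(x)+H(x,y)+g(y),\tag{1.1}$$
where $H$ is smooth. The proximal alternating linearized minimization (PALM) algorithm of Bolte et al. [1] takes a proximal gradient step in $x$ and then one in $y$. Pock and Sabach [2] added one inertial step and extrapolated the active block (iPALM). Guo and Zhao [3] used two inertial steps and Bregman distances, without extrapolation (TiBPALM). Driggs et al. [4] introduced variance-reduced gradient estimators $\widetilde\nabla$ into PALM. Guo, Zhao and Dong [5] combined these devices in the STiBPALM algorithm, whose $x$-step is
$$\begin{cases}u_k=x_k+\gamma_{1k}(x_k-x_{k-1})+\gamma_{2k}(x_{k-1}-x_{k-2}),\\ x_{k+1}\in\arg\min_x\{f(x)+\langle x,\widetilde\nabla_x(u_k,y_k)\rangle+D_{\phi_1}(x,x_k)\\ \qquad\qquad\qquad\quad+\alpha_{1k}\langle x,x_{k-1}-x_k\rangle+\alpha_{2k}\langle x,x_{k-2}-x_{k-1}\rangle\}.\end{cases}\tag{1.2}$$
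The $y$-step is analogous and uses a gradient at $(x_{k+1},v_k)$. All parameters are nonnegative. For semialgebraic problems with Kurdyka–Łojasiewicz (KŁ) exponent $\frac12$, Theorem 4.2 of [5] states a linear rate $\tau^k$ with an unspecified $\tau<1$.

We ask how small $\tau$ can be made, and how much further inertial steps could help. We work in the most favourable case:

- $f=g=0$, and $H$ is $L$-smooth and $\mu$-strongly convex, so its KŁ exponent is $\frac12$;
- the gradients are exact, which is a variance-reduced estimator in the sense of [5];
- the kernels are Euclidean and the parameters are constant.

Put $\kappa=L/\mu$. We call $1/(1-\tau)$ the *complexity*, where $\tau$ is the worst-case rate.

For one block the situation is well understood. Nesterov's method has complexity $O(\sqrt\kappa)$ [6]. The heavy-ball method can cycle [7], and Goujaud et al. [8] used cycles to prove that its complexity is $\Omega(\kappa)$. Hernanz [9] found the sharp constant. Pasechnyuk-Vilensky and Takáč [10] characterized the rates of stationary methods with finite memory, and identified a phase lead of half a step as the threshold for acceleration. In all these works the full gradient is evaluated at a single point.

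Less is known for two alternating blocks. Kamri et al. [11] gave numerical evidence that the cyclic version of one accelerated coordinate method loses its acceleration. Peng and Yin [12] obtained acceleration for a class of least squares problems. We know of no earlier lower bound above $\sqrt\kappa$ that covers all inertial parameters.

In the setting above, and for large $\kappa$, we prove the following.

(1) Over all numbers $d$ of inertial steps and all real inertial parameters, the best complexity is $\Theta(\sqrt\kappa\log\kappa)$ (Theorems 4.1(i) and 5.1(i)).

(2) For fixed $d$, the complexity is at least $c\,d^{-1/2}\kappa^{\frac12+\frac1{8d+14}}$. For $d\ge19$, complexity $C_d\,\kappa^{\frac12+\frac8{d-2}}$ is achievable (Theorems 4.1(ii) and 5.1(ii)).

(3) For nonnegative parameters and fixed $d\ge2$, the best complexity is $\Theta(\kappa^{2/3})$. It is attained by (1.2) with explicit parameters. Both iPALM and TiBPALM have complexity $\Omega(\kappa)$ (Theorems 4.2 and 5.2). So the second inertial step and the extrapolation in (1.2) are both needed.

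The logarithm arises as follows. The $x$-step never sees $\nabla_yH$ at its query point. A perturbation of $H$ in the well-conditioned variable $x-y$ can therefore push the iterates along the ill-conditioned direction $x=y$. The size of this push is limited by the distances between query points. We convert the resulting speed back into distance by letting the iterates hit a wall, and this closes a cycle. A fast method escapes the cycle only if the product of its step sizes is polynomially small in $\kappa$. Harnack's inequality shows that such steps cost a factor $\log\kappa$.

Several tools are borrowed. Rotating cycles and the stacking of cyclic shifts come from [8]. An auxiliary coordinate is used to start from rest in [10]. The conformal map in Lemma 4.2 is the one from gain-margin theory, applied to optimization in [13, 14]. The upper bounds use Zames–Falb multipliers [15, 7].

Section 2 collects three lemmas, and Section 3 defines the algorithm and its rate. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Two parameter constructions are verified in the appendix.

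## 2 Preliminaries

Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient on $\mathbb R^l\times\mathbb R^m$, with $l,m$ arbitrary. We identify $\mathbb C$ with $\mathbb R^2$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless stated otherwise.

**Lemma 2.1** (prescribing gradients). *Let $\{w_i\}$ be points of a Euclidean space and $D_i=\inf_{j\ne i}\|w_i-w_j\|$. Let $e_i$ be vectors, finitely many of them nonzero, with $\|e_i\|\le\epsilon D_i/16$. Then there is a semialgebraic function $\psi$ with $\epsilon$-Lipschitz gradient such that $\nabla\psi(w_i)=e_i$ for all $i$.*

*Proof.* The function $\langle e,w\rangle(1-\|w\|^2/\varrho^2)_+^2$ is $C^1$ and has gradient $e$ at $0$. For $s=\|w\|/\varrho<1$, its Hessian has norm at most $(12s-4s^3)\|e\|/\varrho\le8\|e\|/\varrho$. Place one such function at each $w_i$ with $e_i\neq0$, taking $e=e_i$ and $\varrho=D_i/2$. The open balls are disjoint and contain no other $w_j$, so the sum has the required properties. ∎

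**Lemma 2.2** (omitted interval). *Let $a>0$ and let $F$ be a rational function with $F(1)=0$. Suppose that $F$ takes no value in $[-2a,-a]$ on $|\zeta-1|<r$. Then $|F|\le2a/3$ on $|\zeta-1|\le r/20$. In particular, $|F'(1)|\lesssim a/r$ and $|F''(1)|\lesssim a/r^2$.*

*Proof.* On the disc, $W=2(F+a)/(F+2a)$ is analytic and omits $(-\infty,0]$. Hence $w=(1-\sqrt W)/(1+\sqrt W)$ satisfies $|w|<1$ and $w(1)=0$. On the smaller disc, Schwarz's lemma gives $|w|\le\frac1{20}$, so $|W-1|=4|w|/|1+w|^2\le\frac14$. Now use $F=2a(W-1)/(2-W)$ and Cauchy's estimates. ∎

Fix $R\in(0,1)$ and let $\mathbb D=\{\xi\in\mathbb C:|\xi|^2\le R\}$. For sequences $(a_k)_{k\le N}$ that vanish for all sufficiently negative $k$, put
$$\langle a,b\rangle_R=\sum_{k\le N}R^{-k}\langle a_k,b_k\rangle,\qquad(\xi a)_k=Ra_{k-1}.$$
Let $F$ be a real rational function with no pole in $\mathbb D$. After scaling $a_k$ by $R^{-k/2}$, the operator $F(\xi)$ becomes a causal convolution with symbol $F(\sqrt Re^{-i\omega})$. Extending $a$ by zero beyond $N$ and applying Parseval's identity gives
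$$\|F(\xi)a\|_R\le\max_{\mathbb D}|F|\,\|a\|_R,\qquad\langle a,F(\xi)a\rangle_R\ge\min_{\mathbb D}\operatorname{Re}F\,\|a\|_R^2.\tag{2.1}$$
A *multiplier* is a rational function $M=t(1-\sum_{j\ge1}\pi_j\xi^j)$ with $0<t\le1$, $\pi_j\ge0$ and $\sum\pi_j=1$. The next lemma is the weighted Zames–Falb inequality; see [7].

**Lemma 2.3.** *Let $H\in\mathcal F_{\mu,1}$ have minimizer $0$, let $q$ be such a sequence, and put $g_k=\nabla H(q_k)-\mu q_k$. Then $\langle g,M(\xi)(q-g)\rangle_R\ge0$ for every multiplier $M$.*

*Proof.* The function $h=H-H(0)-\frac\mu2\|\cdot\|^2$ is convex with $1$-Lipschitz gradient. By [6, Theorem 2.1.5],
$$h(q_i)\ge h(q_k)+\langle g_k,q_i-q_k\rangle+\tfrac12\|g_i-g_k\|^2.$$
With $a=q-g$ and $\varphi_k=h(q_k)-\frac12\|g_k\|^2$, this reads $\langle g_k,a_k-a_i\rangle\ge\varphi_k-\varphi_i$. Comparison with the point $0$ gives $\langle g_k,a_k\rangle\ge\varphi_k\ge0$. Hence $\langle g_k,a_k-R^ja_{k-j}\rangle\ge\varphi_k-R^j\varphi_{k-j}$. Multiplying by $R^{-k}$ and summing over $k\le N$ gives $\langle g,(1-\xi^j)a\rangle_R\ge0$. Now average over $j$. ∎

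## 3 Multi-step inertial proximal alternating linearized minimization

**Algorithm 3.1.** Fix $d\ge1$, $\theta_1,\theta_2>0$ and real numbers $\alpha_j,\beta_j,\gamma_j,\nu_j$ for $1\le j\le d$. Write $z_k=(x_k,y_k)$ and set $z_{-d}=\dots=z_0$. For $k\ge0$, let
$$\begin{cases}u_k=x_k+\sum_j\gamma_j(x_{k+1-j}-x_{k-j}),\\ \theta_1(x_{k+1}-x_k)=\sum_j\alpha_j(x_{k+1-j}-x_{k-j})-\nabla_xH(u_k,y_k),\\ v_k=y_k+\sum_j\nu_j(y_{k+1-j}-y_{k-j}),\\ \theta_2(y_{k+1}-y_k)=\sum_j\beta_j(y_{k+1-j}-y_{k-j})-\nabla_yH(x_{k+1},v_k).\end{cases}\tag{3.1}$$

For $d=2$ and nonnegative parameters, this is STiBPALM in our setting, with $\phi_i=\frac{\theta_i}2\|\cdot\|^2$. If also $\gamma_j=\nu_j=0$, it is TiBPALM. The case $d=1$ with nonnegative parameters contains iPALM.

**Definition 3.1.** The *rate* $\tau$ of a parameter choice is the supremum of $\limsup_k\|z_k-z^*\|^{1/k}$ over all semialgebraic $H\in\mathcal F_{\mu,L}$ and all $z_0$. Here $z^*$ is the minimizer of $H$.

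Restricting to semialgebraic $H$ only strengthens the lower bounds. The upper bounds will hold on all of $\mathcal F_{\mu,L}$.

**Definition 3.2.** A *trajectory* for $H$ is a sequence that satisfies (3.1) for $k\ge0$, with arbitrary $z_{-d},\dots,z_0$. The *query points* of any sequence are $p_k=(u_k,y_k)$ and $q_k=(x_{k+1},v_k)$. Its *residuals* at $p_k$ and $q_k$ are the vectors that must be added to $\nabla_xH(p_k)$ and $\nabla_yH(q_k)$ to make (3.1) hold.

If $\nabla_x\psi(p_k)$ and $\nabla_y\psi(q_k)$ equal the residuals, then the sequence is a trajectory for $H+\psi$. Nothing is required of $\nabla_y\psi(p_k)$ or $\nabla_x\psi(q_k)$.

With $\zeta$ standing for the forward shift, define
$$Q_1=(\zeta-1)\Big(\theta_1-\sum_j\alpha_j\zeta^{-j}\Big),\qquad U=1+(\zeta-1)\sum_j\gamma_j\zeta^{-j}.$$
Define $Q_2,V$ in the same way from $\theta_2,\beta_j,\nu_j$. Then (3.1) reads $Q_1x=-\nabla_xH(Ux,y)$ and $Q_2y=-\nabla_yH(\zeta x,Vy)$. We also put
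$$K=\frac{(Q_1+U)(Q_2+V)}\zeta-1,\qquad\sigma=\frac1{\theta_1\theta_2}.$$
Note that $K(1)=0$ and that $K\sim\zeta/\sigma$ as $\zeta\to\infty$.

**Lemma 3.1** (arbitrary initial history). *Let $\kappa\ge16$ and $\tau<1$. Then every trajectory for a semialgebraic $H\in\mathcal F_{2\mu,L/2}$ satisfies $\limsup_k\|z_k-z^*\|^{1/k}\le\tau$.*

*Proof.* Translate so that $z^*=0$. For $0<b<\frac12$, run Algorithm 3.1 from $(0,1)$ on
$$E(x',y')=\tfrac L8(x'^2+y'^2-2bx'y'),$$
which belongs to $\mathcal F_{2\mu,L/2}$. Call the iterates $z'_k$.

By induction, $y'_k$ and $x'_{k+1}$ are polynomials in $b$ of exact degrees $2k$ and $2k+1$. So the query points $p'_k$ and $q'_k$ are nonzero vector polynomials of these degrees. For all but countably many $b$ they are therefore distinct and nonzero. Fix such a $b$. Since $\tau<1$, the query points tend to $0$. Hence each has positive distance from the set consisting of the others and $0$.

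For $t>0$, put $\tilde z_k=tz_k$ for $k\ge1$ and $\tilde z_k=0$ for $k\le0$. Consider the sequence $(\tilde z_k,z'_k)$ and the function $t^2H(z/t)+E(z')$. The residuals vanish for $k>d$ and are proportional to $t$. The distances between query points are at least those between the $p'_k,q'_k$.

For small $t$, apply Lemma 2.1 with $\epsilon=\mu$ to the query points and $0$, prescribing the gradient $0$ at $0$. We obtain a semialgebraic function in $\mathcal F_{\mu,L}$ with minimizer $0$ on which Algorithm 3.1 generates $(\tilde z_k,z'_k)$. The claim follows from the definition of $\tau$. ∎

## 4 Lower bounds on the convergence rate

Multiplying $H,\theta_i,\alpha_j,\beta_j$ by one positive constant does not change (3.1). In this section we normalize $L=20$ and assume that $\mu=20/\kappa$ is small. We may assume $\tau<1$. Put $r=\min\{1-\tau,\frac12\}$ and $\rho=1-r$. We use only the following consequence of Lemma 3.1.

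**(P)** Every trajectory for a semialgebraic $H\in\mathcal F_{2\mu,10}$ satisfies $\limsup_k\|z_k-z^*\|^{1/k}\le\rho$. In particular, every periodic trajectory for such an $H$ is constant.

If $(x_k,y_k)$ is a trajectory, then $(y_k,x_{k+1})$ is a trajectory after the two blocks and their parameters are exchanged. So (P) is invariant under this exchange.

**Lemma 4.1** (quadratics). *Let $|\zeta|>\rho$. If the real matrix $\begin{pmatrix}a&-b\\-b&c\end{pmatrix}$ has eigenvalues in $[2\mu,10]$, then*
$$(Q_1+aU)(Q_2+cV)-b^2\zeta\ne0.\tag{4.1}$$
*In particular, $K(\zeta)\notin[-1,-4\mu]$. Each of the functions $F=K,\ Q_1/U,\ Q_2/V$ satisfies*
$$|F'(1)|\lesssim\mu/r,\qquad|F''(1)|\lesssim\mu/r^2.\tag{4.2}$$

*Proof.* If (4.1) fails, the quadratic on $\mathbb C\times\mathbb C$ with this Hessian has a nonzero trajectory $\zeta^k(X,Y)$. This contradicts (P).

Taking $a=c=1$ and $b^2=1-h$ gives $K+h\ne0$ for $4\mu\le h\le1$. Taking $b=0$ shows that $Q_1/U$ and $Q_2/V$ omit $[-10,-2\mu]$. Lemma 2.2 now gives (4.2). ∎

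**Lemma 4.2** (small steps are slow). *We have $\sigma\le6$, $r\le4\sqrt\mu$ and*
$$r\log(2/\sigma)\le12\sqrt\mu.\tag{4.3}$$
*Moreover, $K(e^\lambda)+4\mu\ge(1-4\mu)\lambda^2/4$ for real $\lambda\ge0$.*

*Proof.* Let $a=4\mu$. By Lemma 4.1, $W=(K+a)/(K+1)$ is analytic on $\{|\zeta|>\rho\}\cup\{\infty\}$ and omits $(-\infty,0]$. It equals $1$ only at $\infty$. So $w=(1-\sqrt W)/(1+\sqrt W)$ satisfies $|w|<1$ and vanishes only at $\infty$, where $w\sim(1-a)\sigma/(4\zeta)$.

By Schwarz's lemma, $\chi=-\log|\zeta w/\rho|$ is a nonnegative harmonic function of the variable $\rho/\zeta$ in the unit disc. Its values at $\zeta=\infty$ and $\zeta=1$ are
$$\chi(\infty)=\log\frac{4\rho}{(1-a)\sigma}\ge\log\frac2\sigma,\qquad\chi(1)=\log\Big(\rho\,\frac{1+\sqrt a}{1-\sqrt a}\Big)\le3\sqrt a.$$
Their nonnegativity gives $\sigma\le6$ and $r\le2\sqrt a$. Harnack's inequality $\chi(1)\ge\frac{1-\rho}{1+\rho}\chi(\infty)$ gives (4.3).

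Finally, $K+a=(1-a)(1-w)^2/(4w)$, and $0<w\le e^{-\lambda}$ at $\zeta=e^\lambda$. Hence $K(e^\lambda)+a\ge(1-a)\sinh^2(\lambda/2)$. ∎

In particular, $r=1-\tau$ for large $\kappa$. The next lemma contains the main construction.

**Lemma 4.3** (fast methods need small steps). *We have $\sigma r^{3/2}\lesssim\mu$.*

*Proof.* By symmetry we may assume $\theta_1\le\theta_2$. Then $1/\theta_1\ge\sqrt\sigma\ge\sigma/3$.

*Step 1: a weak force produces a high speed.* On $\mathbb R\times\mathbb R$ consider $\frac12(x-y)^2+2\mu(x^2+y^2)$. Take the sequence with $z_k=0$ for $k\le0$, residual $-1$ at every $p_k$ with $k\ge0$, and residual $0$ at every $q_k$. Put
$$F_1=Q_1+(1+4\mu)U,\qquad F_2=Q_2+(1+4\mu)V,\qquad T=\frac{UF_2}{F_1F_2-\zeta}.$$
By (4.1), for $|\zeta|>\rho$ the denominator does not vanish, and $1+tT\ne0$ for $0\le t\le1$. The recursion reads $F_1x-y=\mathbf 1_{k\ge0}$ and $F_2y=\zeta x$. Hence
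$$\sum_ku_k\zeta^{-k}=\frac{T(\zeta)}{1-\zeta^{-1}}\qquad(|\zeta|>1).$$
Let $a=1/T(1)=8\mu(1+2\mu)/(1+4\mu)$. The function $1/T-a$ omits $[-2a,-a]$. So Lemma 2.2 gives $T(\zeta_0)\ge1/(16\mu)$ at $\zeta_0=1+r/20$.

The running maximum $c_k=\max_{j\le k}u_j\ge0$ therefore satisfies
$$\sum_{k\ge1}(c_k-c_{k-1})\zeta_0^{-k}=(1-\zeta_0^{-1})\sum_{k\ge1}c_k\zeta_0^{-k}\ge\frac1{16\mu}.$$
Since $\sum_{k\ge1}\sqrt k\,\zeta_0^{-k}\lesssim r^{-3/2}$, there is an $n\ge1$ with
$$\Delta:=u_n-c_{n-1}\gtrsim\frac{r^{3/2}}\mu\sqrt n.\tag{4.4}$$

*Step 2: a collision.* On $\mathbb R^2\times\mathbb R^2$ write $z=(x,x';y,y')$ and $\Lambda z=(x-y,x',y')$. Define
$$H_1(z)=\tfrac12\|\Lambda z\|^2+\tfrac12(x'-y')^2+\tfrac12(x+x'-c_{n-1})_+^2+2\mu\|z\|^2.$$
This function lies in $\mathcal F_{2\mu,10}$ and has minimizer $0$. Take the sequence with $z_k=0$ for $k\le0$, residual $(-1,0)$ at $p_0,\dots,p_{n-1}$, and no other residuals.

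The third term of $H_1$ is inactive at $p_0,\dots,p_{n-1}$, and it never enters the gradient of the second block. So for $k\le n$ the pair $(x_k,y_k)$ is that of Step 1, and $x'_k=y'_k=0$. At $p_n$ the third term is active, and (3.1) gives
$$x'_{n+1}=-\Delta/\theta_1,\qquad y'_{n+1}=-\sigma\Delta.$$
List the query points in order as $w_{2k}=p_k$ and $w_{2k+1}=q_k$. We have shown:

**(S)** For each $t_*\in\{2n+1,2n+2\}$, some coordinate of $\Lambda w_t$ vanishes for all $t<t_*$ and has modulus at least $\sigma\Delta/3$ at $t=t_*$.

From time $n$ on, the sequence is a trajectory for $H_1$, so it tends to $0$ by (P). Replace $z_k$ by $0$ for $k>n'$, where $n'>n$ is large. This preserves (S). It creates new residuals only for $n'\le k\le n'+d$, and they tend to $0$ as $n'\to\infty$. Fix $n'$ so that the squared norms of all residuals sum to at most $4n$.

*Step 3: stacking.* The iterates, query points and residuals now vanish unless $0\le k\le n'+d$. Let $N=2(n'+d+1)$ and repeat $z_0,\dots,z_{N-1}$ periodically. The query points and residuals are then repeated periodically as well, and $w_t=0$ for $-N\le t<0$.

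Consider $Z_k=(z_{k+i})_{i\in\mathbb Z_N}\in\mathbb R^{2N}\times\mathbb R^{2N}$. Let $\widehat H$ be the sum of $H_1$ over the $N$ components, and let $\Lambda$ act on each component. The sequence $Z_k$ has the $2N$ query points $W_t=(w_{t+2i})_{i\in\mathbb Z_N}$. Each of its residuals has norm at most $2\sqrt n$.

Any two distinct indices modulo $2N$ can be written as $t$ and $t-j$ with $1\le j\le N$. Choose $t_*$ with the parity of $t$, and look at the component $i$ with $t+2i\equiv t_*$. By (S),
$$\|\Lambda W_t-\Lambda W_{t-j}\|\ge\|\Lambda w_{t_*}-\Lambda w_{t_*-j}\|\ge\sigma\Delta/3.$$

*Step 4: closing the cycle.* We have $\Lambda^{\mathsf T}(e_1,e_2,e_3)=(e_1,e_2;-e_1,e_3)$. So the residual at $W_t$ is the relevant block of $\Lambda^{\mathsf T}E_t$, for a vector $E_t$ of the same norm.

Suppose that $\sigma\Delta\ge96\sqrt n$. Lemma 2.1 then gives a function $\psi$ on $\mathbb R^{3N}$ with $1$-Lipschitz gradient and $\nabla\psi(\Lambda W_t)=E_t$. The function $\frac12\|\cdot\|^2+\psi$ is convex with $2$-Lipschitz gradient, and $\|\Lambda\|^2=2$. Hence $\widehat H+\psi\circ\Lambda$ is a semialgebraic member of $\mathcal F_{4\mu,\,8+4\mu}$. It has the nonconstant periodic trajectory $Z_k$, which contradicts (P).

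Therefore $\sigma\Delta<96\sqrt n$, and (4.4) completes the proof. ∎

**Theorem 4.1** (arbitrary parameters). *There are absolute constants $C,\kappa_0$ such that, for $\kappa\ge\kappa_0$, every $d$ and all parameters of Algorithm 3.1,*

(i) $\displaystyle\tau\ge1-\frac C{\sqrt\kappa\,\log\kappa}$;

(ii) $\displaystyle\tau\ge1-C\sqrt d\;\kappa^{-\frac12-\frac1{8d+14}}$.

*Proof.* (i) If $r\le\mu^{3/5}$, we are done. Otherwise Lemma 4.3 gives $\sigma\lesssim\mu^{1/10}$, and (4.3) gives $r\log\kappa\lesssim\sqrt\mu$.

(ii) Write $\zeta^{2d+1}(K+1)=\sigma^{-1}\prod_{i=1}^{2d+2}(\zeta-\zeta_i)$. By Lemma 4.1, $|\zeta_i|<1$. So the numbers $a_i=1/(1-\zeta_i)$ have positive real part. Evaluating the identity and its first two logarithmic derivatives at $1$ gives
$$\prod|a_i|=\sigma^{-1},\qquad\sum a_i=2d+1+K'(1),\qquad-\sum a_i^2\le K''(1).$$
We have $|a|^2=2(\operatorname{Re}a)^2-\operatorname{Re}(a^2)$. The inequality of arithmetic and geometric means, (4.2) and $r\le4\sqrt\mu$ therefore give
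$$(2d+2)\sigma^{-\frac1{d+1}}\le\sum|a_i|^2\le2\big(2d+1+K'(1)\big)^2+K''(1)\lesssim\frac{d^2\mu}{r^2}.$$
By Lemma 4.3, $(r^{3/2}/\mu)^{1/(d+1)}\lesssim d\mu/r^2$. Hence $r\lesssim\sqrt d\,\mu^{(2d+4)/(4d+7)}$, which is the claim. ∎

**Remark 4.1.** For the usual step sizes $1/\theta_i\asymp1/L$, Lemma 4.3 gives $1-\tau\lesssim\kappa^{-2/3}$ for every $d$. The condition in [5, Lemma 4.1], imposed with the constant $L$ of the class, implies $Q_1'(1)=\theta_1-\alpha_1-\alpha_2>L$. By (4.2), it forces $1-\tau\lesssim1/\kappa$.

We now turn to the sign restriction of [5].

**Theorem 4.2** (nonnegative parameters). *Let $\kappa$ be large and $\alpha_j,\beta_j,\gamma_j,\nu_j\ge0$. There is a constant $C_d$, depending only on $d$, such that*

(i) $\tau\ge1-C_d\,\kappa^{-2/3}$;

(ii) *$\tau\ge1-C_d/\kappa$ if $d=1$ or if $\sum_j\gamma_j=\sum_j\nu_j$.*

*Proof.* In this proof the implied constants depend only on $d$. Put
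$$\eta=\mu/r,\quad\gamma=\sum\gamma_j,\quad\nu=\sum\nu_j,\quad m_1=\sum j\alpha_j,\quad m_2=\sum j\beta_j,\quad B=1+m_1+m_2.$$
Let $\epsilon=\epsilon(d)>0$ be small. If $\eta>\epsilon^3$, both claims hold. So assume $\eta\le\epsilon^3$, and note that $\mu\le\eta$.

*Step 1: expansions.* By (4.2), the numbers $Q_i'(1)$ and $K'(1)=Q_1'(1)+Q_2'(1)+\gamma+\nu-1$ are $O(\eta)$. Also $(Q_1/U)''(1)=2m_1-2\gamma Q_1'(1)$, and similarly for $Q_2/V$. Together with $r\le4\sqrt\mu$, this gives
$$\gamma+\nu=1+O(\eta),\qquad B\lesssim\mu/r^2.\tag{4.5}$$
Let $\zeta=e^\lambda$ with $B|\lambda|^2\le1$. We have $Q_1=(\zeta-1)\big(Q_1'(1)+\sum\alpha_j(1-\zeta^{-j})\big)$, and similarly for $Q_2$. Since the parameters are nonnegative,
$$Q_i=m_i\lambda^2+O(\eta|\lambda|+B|\lambda|^3),\qquad UV/\zeta-1=-c_0\lambda^2+O(\eta|\lambda|+|\lambda|^3).\tag{4.6}$$
Here $c_0=\sum(j-\frac12)(\gamma_j+\nu_j)+\frac12(\gamma^2+\nu^2)$, so $\frac12\le c_0\lesssim1$. With $A=m_1+m_2-c_0$, it follows that
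$$K=A\lambda^2+m_1m_2\lambda^4+O(\eta|\lambda|+B|\lambda|^3).\tag{4.7}$$

We claim that $A\asymp B$. This is clear if $B\ge2(c_0+1)$. Otherwise $B\lesssim1$. Take for $\lambda$ a small positive constant and compare (4.7) with the last assertion of Lemma 4.2. For small $\epsilon$ this gives $A\ge\frac18$.

*Step 2: a rotating cycle.* We show that neither of the following cases can occur:

(a) $\eta B\le\epsilon^3$;

(b) $\min\{\gamma,\nu\}\ge\frac1{64}$.

Put $S=1$ in case (a) and $S=\sqrt B$ in case (b). In both cases $\eta\le\epsilon^3S^2/B$. Choose an integer $N$ with $\omega=2\pi/N\in[\frac{\epsilon S}{2B},\frac{\epsilon S}B]$. Set $\zeta=e^{i\omega}$ and $h=-\operatorname{Re}K(\zeta)$.

We have $B\omega^2\le\epsilon^2$ and $\eta\omega+B\omega^3\lesssim\epsilon S\omega^2$. So (4.6) and (4.7) give
$$h\asymp B\omega^2,\qquad|K+h|\lesssim\epsilon S\omega^2,\qquad|Q_2|\lesssim h.$$
In particular $\mu/\epsilon\lesssim h\lesssim\epsilon^2$, so $8\mu\le h\le\frac12$.

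Let $b=\sqrt{1-h}$. On $\mathbb C\times\mathbb C$, consider $H_b=\frac12\|\cdot\|_b^2$, where $\|(x,y)\|_b^2=|x-by|^2+h|y|^2$. Put
$$X=\frac{Q_2+V}{b\zeta}=1+O(\epsilon),\qquad z_k=\zeta^k(X,1).$$
The query points are $p_k=\zeta^k(UX,1)$ and $q_k=\zeta^k(\zeta X,V)$. The residual at $q_k$ is $0$, and the residual at $p_k$ is $e_k=-\zeta^k(K+h)/b$.

We check that each $p_k$ is at $\|\cdot\|_b$-distance $\gtrsim S\omega^2$ from the other query points of one period.

- For $j\not\equiv k$, we have $\|p_k-p_j\|_b\ge\sqrt h\,|\zeta^k-\zeta^j|\gtrsim\sqrt B\omega^2$.
- In case (a), use the linear form
$$\ell(x,y)=Vx-\zeta Xy=V(x-by)-(hV+Q_2)y/b.$$
It satisfies $|\ell|\lesssim\|\cdot\|_b$ and $\ell(q_j)=0$. By (4.6), $|\ell(p_k)|=|X||UV-\zeta|\gtrsim\omega^2$.
- In case (b), $V=e^{i\nu\omega}+O(\omega^2)$, and $\frac1{64}\le\nu\le\frac{127}{128}$ by (4.5). Hence $\|p_k-q_j\|_b\ge\sqrt h\,|\zeta^{k-j}-V|\gtrsim\sqrt B\omega^2$.

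Apply Lemma 2.1 in the inner product of $\|\cdot\|_b$, with the vector $(e_k,0)$ at $p_k$ and $0$ at $q_k$. For small $\epsilon$ we may take the Lipschitz constant to be $\frac12$. The Euclidean gradient of $\psi$ at $p_k$ is then $(e_k,-be_k)$.

The Hessian of $H_b$ has eigenvalues $1\pm b\in[h/2,2]$, so $H_b+\psi\in\mathcal F_{h/4,\,3}$. This function has the nonconstant periodic trajectory $z_k$, which contradicts (P).

Since (a) fails, (4.5) gives $\epsilon^3<\eta B\lesssim\mu^2/r^3$. This proves (i). If $\gamma=\nu$, then (b) holds by (4.5). This contradiction proves (ii) in that case.

*Step 3: the case $d=1$.* Since (b) fails, we may assume $\nu<\frac1{64}$ by symmetry. The $y$-block then has a cycle of the type found in [8].

By (4.1), $Q_2+10V$ has no zero on $(-\infty,-1]$. It tends to $-\infty$ as $\zeta\to-\infty$, so it is negative at $-1$. This gives $\theta_2+\beta_1>5$. As $\theta_2-\beta_1=O(\eta)$, we get $\beta_1\ge2$.

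Let $N\ge2$ be the least integer for which $\zeta=e^{2\pi i/N}$ satisfies $h:=\beta_1|\zeta-1|^2\le1$. Then $h\ge\frac14$. For the function $\frac12x^2+\frac h2|y|^2$ on $\mathbb R\times\mathbb C$, the sequence $(0,\zeta^k)$ has residuals only at the $q_k$. Their modulus is
$$|Q_2+hV|=|Q_2'(1)(\zeta-1)+h\nu(1-\zeta^{-1})|\le\tfrac h{32}|\zeta-1|.$$
The $N$ points $v_k=V\zeta^k$ are at least $|\zeta-1|$ apart, because $\operatorname{Re}V\ge1$. Lemma 2.1, with Lipschitz constant $h/2$, gives a perturbation $\psi(y)$ that makes the sequence a trajectory. This again contradicts (P). ∎

## 5 Parameters that attain the bounds

We now normalize $L=1$, so that $\mu=1/\kappa$. Throughout this section $\nu_j=0$.

Fix $R=1-\delta\in(0,1)$. Let $P_1,P_2$ be real polynomials of degree at most $d+1$, without zeros in $\mathbb D$, such that
$$P_1(R)=\mu,\qquad P_2(R)=\mu R,\qquad P_1(0)>\mu,\qquad P_2(0)>0.$$
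They determine $\theta_i,\alpha_j,\beta_j$ through
$$Q_1=\zeta\big(P_1(R/\zeta)-\mu\big),\qquad Q_2=\frac\zeta RP_2(R/\zeta)-\mu.\tag{5.1}$$
Indeed, both right sides vanish at $\zeta=1$. We have $\theta_1=P_1(0)-\mu$ and $\theta_2=P_2(0)/R$. Put $G_1=1/P_1$ and $G_2=\xi/P_2$.

Let $H\in\mathcal F_{\mu,1}$ have minimizer $0$, and extend the iterates by $z_k=0$ for $k<-d$. Then $q_k=(x_{k+1},y_k)$. Define
$$g_k=\nabla H(q_k)-\mu q_k,\qquad e_k=\nabla_xH(p_k)-\nabla_xH(q_k),$$
so that $\|e_k\|\le\|x_{k+1}-u_k\|$. With superscripts denoting blocks, (3.1) becomes
$$q^x=-G_1(\xi)(g^x+e-s^x),\qquad q^y=-G_2(\xi)(g^y-s^y).\tag{5.2}$$
The sequence $s$ accounts for the initial history. It is supported on $-d-1\le k<0$, and $\|s\|_R\le C'\|z_0\|$. Here and below, $C'$ denotes constants that depend on $\kappa$ and the parameters, but not on $H$, $z_0$ or the horizon $N$.

It suffices to prove $\|q\|_R\le C'\|z_0\|$, because this implies
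$$\|z_k-z^*\|\le C'(1-\delta/2)^k\|z_0-z^*\|\quad\text{for all }H\in\mathcal F_{\mu,1},\ z_0\text{ and }k.\tag{5.3}$$

**Lemma 5.1.** *Suppose that, for some multiplier $M$ and some constant $C_0$,*
$$\operatorname{Re}[M(1+G_i)]\ge\frac\mu{C_0}\ \text{ and }\ |G_i|\le\frac{C_0}\mu\ \text{ on }\mathbb D\ \ (i=1,2),\qquad\theta_1\ge\mu^{-4}.\tag{5.4}$$
*Take $\gamma_j=\alpha_j/\theta_1$. If $\mu$ is small enough in terms of $C_0$, then (5.3) holds.*

*Proof.* The implied constants depend on $C_0$. Insert (5.2) into Lemma 2.3, and use (2.1) and $|M|\le2$. This gives
$$\mu\|g\|_R^2\lesssim\mu^{-1}\|g\|_R(\|e\|_R+\|s\|_R).$$
By (5.2), it follows that $\|q\|_R\lesssim\mu^{-3}(\|e\|_R+\|s\|_R)$.

For $k\ge0$, the choice of $\gamma_j$ gives $x_{k+1}-u_k=-\nabla_xH(p_k)/\theta_1$. So $\|e_k\|\le\mu^4(\|q_k\|+\|e_k\|)$. Hence $\|e\|_R\le2\mu^4\|q\|_R+C'\|z_0\|$. For small $\mu$, the two estimates give $\|q\|_R\le C'\|z_0\|$. ∎

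**Proposition 5.1.** *For large $\kappa$, condition (5.4) can be met in each of the following ways.*

(i) *With $n=\lceil4\log_2\kappa\rceil$, $d=2n^2+n-1$, $\delta=\sqrt\mu/(10n)$ and an absolute constant $C_0$.*

(ii) *With any fixed $n\ge9$, $d=2n+1$ and $\delta\asymp\mu^{\frac12+\frac4n}$. Here all constants, including the threshold for $\kappa$, depend only on $n$.*

The two parts are proved in Appendices A and B.

**Theorem 5.1.** *For large $\kappa$, Algorithm 3.1 has real parameters for which (5.3) holds in each of the following cases:*

(i) *$d=O(\log^2\kappa)$ and $\delta\ge c/(\sqrt\kappa\log\kappa)$, with an absolute constant $c>0$;*

(ii) *$d\ge19$ is fixed and $\delta\ge c_d\,\kappa^{-\frac12-\frac8{d-2}}$. Here $c_d>0$ and the threshold for $\kappa$ depend on $d$.*

*Proof.* Combine Lemma 5.1 and Proposition 5.1. In (ii), take $n=\lfloor(d-1)/2\rfloor$. ∎

The next theorem shows that the algorithm of [5] attains the bound of Theorem 4.2(i).

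**Theorem 5.2.** *Let $\kappa\ge12$, and put $\epsilon=\kappa^{-1/3}$, $\delta=\epsilon^2/2$, $R=1-\delta$ and $c=1-\epsilon$. Take $d=2$ and the nonnegative parameters*
$$\theta_1=\frac{4(1-\delta^2)}\epsilon,\quad\alpha_1=\frac{4R^2}\epsilon,\quad\gamma_1=1,\quad\alpha_2=\gamma_2=0,$$
$$\theta_2=\frac4{\epsilon(1+cR)},\quad\beta_1=\theta_2R^2(\epsilon-c\delta),\quad\beta_2=\theta_2cR^3,\quad\nu_1=\nu_2=0.$$
*Then (5.3) holds. In particular, $\tau\le1-\frac14\kappa^{-2/3}$.*

*Proof.* These parameters come from (5.1) with $P_1=\frac4\epsilon(1-\xi)^2$ and $P_2=\theta_2R(1-\xi)^2(1+c\xi)$. We use the multiplier $M=1-\xi$.

For the $y$-block we have
$$MG_2=a\Big(\frac1{1-\xi}-\frac1{1+c\xi}\Big),\qquad a=\frac1{\theta_2R(1+c)}\le\frac\epsilon2\le\frac29.$$
On $|\xi|^2=R$, put $t=|1-\xi|^2$. Then
$$2\operatorname{Re}[M(1+G_2)]=\delta+t+\frac{a\delta}t-\frac{a(1-c^2R)}{|1+c\xi|^2}.$$
If $t\ge1$, the last fraction is at most $2a/\epsilon\le t$. If $t<1$, then $\operatorname{Re}\xi>0$, so the fraction is at most $3\epsilon a\le2\sqrt{a\delta}\le t+a\delta/t$. By the minimum principle, $\operatorname{Re}[M(1+G_2)]\ge\delta/2$ on $\mathbb D$.

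For the $x$-block, put $D=Mq^x$. We have $x_{k+1}-u_k=((1-\xi/R)^2q^x)_k$. On the boundary of $\mathbb D$, $|1-\xi/R|=|1-\xi|/\sqrt R$. So (2.1) gives $\|e\|_R\le2\|MD\|_R$. Moreover,
$$2\langle D,MD\rangle_R=\|MD\|_R^2+\|D\|_R^2-\|\xi D\|_R^2\ge\|MD\|_R^2+\delta\|D\|_R^2.$$
Since $g^x=-\frac4\epsilon MD-e+s^x$, it follows that
$$\begin{aligned}\langle g^x,D\rangle_R&\le-\tfrac2\epsilon\|MD\|_R^2-\epsilon\|D\|_R^2+2\|MD\|_R\|D\|_R+\|s\|_R\|D\|_R\\&\le-\tfrac\epsilon2\|D\|_R^2+\|s\|_R\|D\|_R.\end{aligned}$$

Insert both estimates into Lemma 2.3, and use $\langle g^x,Mg^x\rangle_R\ge0$. We obtain
$$\tfrac\delta2\|g^y\|_R^2+\tfrac\epsilon2\|D\|_R^2\le C'\|s\|_R(\|g^y\|_R+\|D\|_R).$$
The functions $1/M$ and $G_2$ are bounded on $\mathbb D$, so $\|q\|_R\le C'\|z_0\|$. ∎

## 6 Conclusion

We studied smooth strongly convex problems with exact gradients, Euclidean kernels and constant parameters. In this setting the algorithm of [5] can be tuned to complexity $\kappa^{2/3}$ and no further. A fixed number of additional nonnegative inertial steps does not improve this order. Signed parameters and more steps do improve it, down to exactly $\sqrt\kappa\log\kappa$.

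The lower bounds do not cover parameters that vary with $k$, or non-Euclidean kernels. The upper bounds do not cover nonzero $f,g$ or noisy gradients. The exact exponent for fixed $d$ and signed parameters remains open.

## Appendix

### A Proof of Proposition 5.1(i)

Put $\lambda=n(1-\xi)$ and $t=n/(n+1)$, so that $1+\lambda=(n+1)(1-t\xi)$. Then
$$M=\frac\lambda{1+\lambda}=t\Big(1-\sum_{j\ge1}(1-t)t^{j-1}\xi^j\Big)$$
is a multiplier, and $J=(1-(t\xi)^{n^2})/(1+\lambda)$ is a polynomial. Define
$$\Phi_1=(2-\xi)^{-n}=(1+\lambda/n)^{-n},\qquad\Phi_2=\xi=1-\lambda/n,\qquad G_i=\frac{c_i\Phi_i}{(\lambda J)^2},$$
where $c_i$ is fixed by $G_i(R)=1/\mu$. Then $P_1=1/G_1$ and $P_2=\xi/G_2$ are polynomials of degree at most $2n^2+n$, without zeros in $\mathbb D$.

At $\xi=R$ we have $\lambda=\sqrt\mu/10$, $0<J\le1$ and $\Phi_i\ge0.9$. So $0<c_i\le\frac1{90}$. Hence $\theta_1=t^22^n/c_1-\mu\ge\mu^{-4}$.

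Let $E_i=\Phi_i(1+\lambda)/\lambda$. We claim that
$$\operatorname{Re}E_i\ge-12\operatorname{Re}M\quad\text{on }\mathbb D.\tag{A.1}$$
On $\mathbb D$ we have $\operatorname{Re}\lambda>0$, $|\Phi_i|\le1$ and $\operatorname{Re}M=(\operatorname{Re}\lambda+|\lambda|^2)/|1+\lambda|^2$. If $|\lambda|\ge1$, then $|E_i|\le2$ and $\operatorname{Re}M\ge\frac12$, so (A.1) holds.

If $|\lambda|\le1$, Taylor's formula gives $\Phi_i=1-b\lambda+b'\lambda^2+\varrho$ with $|\varrho|\le|\lambda|^3$. Here $(b,b')$ is $(1,\frac{n+1}{2n})$ for $i=1$ and $(\frac1n,0)$ for $i=2$. Therefore
$$E_i=\frac1\lambda+(1-b)+(b'-b)\lambda+b'\lambda^2+\varrho\,\frac{1+\lambda}\lambda.$$
So $\operatorname{Re}E_i\ge-\operatorname{Re}\lambda-3|\lambda|^2\ge-12\operatorname{Re}M$, which proves (A.1).

On $\mathbb D$ we also have $\operatorname{Re}\lambda\ge\sqrt\mu/20$. Hence $\operatorname{Re}M\gtrsim\sqrt\mu$ and $|(1+\lambda)/\lambda|\lesssim\mu^{-1/2}$. Moreover, $|t\xi|^{n^2}\le2^{-n}\le\mu^4$. It follows that $|G_i|\lesssim1/\mu$ and $MG_i=c_iE_i+O(\mu^{7/2})$. By (A.1),
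$$\operatorname{Re}[M(1+G_i)]\ge\big(1-\tfrac{12}{90}\big)\operatorname{Re}M-O(\mu^{7/2})\gtrsim\sqrt\mu.$$
This proves (5.4). ∎

### B Proof of Proposition 5.1(ii)

In this appendix the constants depend on $n$. Put $M=1-\xi$, $\epsilon=\mu^{2/n}/n$ and $\lambda=(1-\xi)/\epsilon$. Let $\delta=c\,\epsilon^2\sqrt\mu$, where $c>0$ is small. Define
$$\Phi_1=\prod_{j=1}^n\Big(1+\frac{\lambda^2}{j^2}\Big)^{-1},\qquad\Phi_2=\frac{27\xi}{(2+\xi)^3},\qquad G_i=\frac{c_i\Phi_i}{(1-\xi)^2},$$
where again $G_i(R)=1/\mu$. The polynomials $P_1$ and $P_2$ have degrees $2n+2$ and $5$, and they have no zeros in $\mathbb D$.

Let $|\xi|\le1$. Note that $\Phi_2(1)=1$ and $\Phi_2'(1)=0$. So both functions satisfy $|\Phi_i-1|\lesssim|\lambda|^2$ when $|\lambda|\le\frac12$.

Each pole $\pm ij$ of $\Phi_1$ is at distance at least $(\sqrt{1+\epsilon^2j^2}-1)/\epsilon\ge\epsilon/3$ from $\lambda$. At most one pole is at distance less than $\frac12$. Hence $|\Phi_i|\lesssim1/\epsilon$ on the whole disc.

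On $\mathbb D$ we have $\operatorname{Re}\frac1{1-\xi}\ge\frac12$. Therefore
$$\operatorname{Re}\frac{\Phi_i}{1-\xi}\ge\begin{cases}\frac12-C|1-\xi|/\epsilon^2,&|\lambda|\le\frac12,\\-C/\epsilon^2,&|\lambda|\ge\frac12.\end{cases}$$
In both cases the right side is at least $-C_1\epsilon^{-4}|1-\xi|^2\ge-2C_1\epsilon^{-4}\operatorname{Re}M$, where $C_1$ does not depend on $c$.

For large $\kappa$ we have $\Phi_i(R)\ge\frac12$. So $0<c_i=\delta^2/(\mu\Phi_i(R))\le2c^2\epsilon^4$. For small $c$, this gives
$$\operatorname{Re}[M(1+G_i)]\ge\tfrac12\operatorname{Re}M\ge\delta/4\gtrsim\mu\quad\text{on }\mathbb D.$$
On $\mathbb D$ we also have $|G_i|\lesssim c_i/\delta^2\lesssim1/\mu$ when $|\lambda|\le\frac12$, and $|G_i|\lesssim c_i/\epsilon^3\lesssim1$ otherwise.

Finally, $1/\Phi_1(0)\ge(n\epsilon)^{-2n}=\mu^{-4}$ and $c_1\le\frac12$. Hence $\theta_1\ge\mu^{-4}$, and (5.4) holds. ∎
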